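# Maximizing Residual Flow under an Arc Destruction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow is sent from $s$ to $t$ in a directed network, and then one arc is destroyed together with all the flow using it. Aneja, Chandrasekaran and Nair showed that some maximum flow also maximizes the worst-case residual flow, and that such a flow can be found in strongly polynomial time. We give a short proof of this theorem. A union bound replaces their reductions to acyclic and maximum flows, and a one-line recurrence on max-flow values replaces Newton's method. The algorithm solves $K+1$ max-flow problems, where $K$ is the number of arcs leaving $s$. This is at most the number of nodes if there are no parallel arcs. The proof also covers integral flows, undirected networks and the failure of one node.

## 1 Introduction

When a link of a network fails, the traffic already committed to it often cannot be diverted in time. The sender therefore wants a flow of which as much as possible survives the worst failure. For the failure of one arc, Aneja, Chandrasekaran and Nair [2] proved that some acyclic maximum flow is optimal, and that it can be found in strongly polynomial time. On a network with node set $V$ and no parallel arcs, their method takes $O(|V|)$ max-flow computations. We give a simpler proof of this result.

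In the related "most vital arc" problem, the arc is removed first and the flow is chosen afterwards. To see the difference, consider the network in Figure 1, whose max-flow value is 12.

```
        3, 3, 3, 3            2, 6, 6
   s ===============> a ===============> t
```

Figure 1: Two bundles of parallel arcs, with their capacities

Removing a most vital arc leaves room for 8 units. If the flow is chosen first, only 7 units can be guaranteed, by sending 2, 5 and 5 units on the arcs into $t$. The loss of 5 has a simple explanation: removing the two largest arcs together reduces the max-flow value by 10, or 5 per arc. We show that the largest reduction per arc always determines the optimum.

The proof in [2] first reduces to acyclic flows, and then, by augmenting paths, to maximum flows. It caps all capacities at $\lambda$ and shows that the max-flow value is concave and piecewise linear in $\lambda$, with integral slopes. It then runs Newton's method (see [9]), reading a slope from a min-cut in each iteration, and bounds the number of iterations by the decrease of these slopes. The problem can also be written as a linear program [3], [8]. That is a quick route to polynomial solvability, but it does not by itself give the bound on max-flow computations.

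Here one inequality (Lemma 1) bounds the residual value of every flow, so neither reduction is needed. One identity (Lemma 2) and one induction (Lemma 3) produce a flow that meets the bound. The algorithm divides by $K-1,K-2,\dots,1$ in turn, whatever the capacities are. It needs no min-cut, slope or stopping test.

Several ingredients come from earlier work. The capped network is that of [2], and the formula for the optimum is implicit in the analysis there. Lemma 2 is the usual Lagrangian identity of network interdiction (see [4]), and bounding the loss on several arcs by the sum of their flows is also standard (see [3]). The idea of using a prescribed run of integer divisors goes back to Kishimoto's algorithm for multiroute flows [7]; Du and Chandrasekaran [5] relate multiroute algorithms to Newton's method. Our contribution is the short argument obtained by combining these ideas.

Section 2 contains the whole proof. Section 3 considers extensions, and Section 4 returns to the most vital arc.

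## 2 Formulation and Solution Method

Let $G=[V,A,c]$ be a directed network with source $s$, sink $t\ne s$ and finite capacities $c_e\ge 0$. Let $F^*$ be its max-flow value. A *cut* is the set of arcs leaving a node set that contains $s$ but not $t$. Let $D_0$ be the cut formed by the arcs leaving $s$, and let $K=|D_0|$. We assume $K\ge1$, since otherwise no flow can be sent.

The loss caused by a failure depends on the routing, which the sender chooses. As in [2], we therefore use *chain flows*. A chain is an $s$–$t$ walk with no repeated arc. A chain flow $x$ assigns nonnegative amounts to chains so that the total $f_e(x)$ on each arc $e$ is at most $c_e$. Its value $v(x)\le F^*$ is the sum of these amounts. Destroying $e$ loses $f_e(x)$, so the worst loss and the residual value are

$$\mu(x)=\max_{e\in A} f_e(x),\qquad \omega(x)=v(x)-\mu(x).$$

The problem is to maximize $\omega(x)$.

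We use three standard facts.

- The max-flow value equals the minimum capacity of a cut [6].
- A max flow can be found in strongly polynomial time, and it can be taken integral if the capacities are integral [1]. We write $\theta\ge|A|$ for the time required.
- By cancelling cycles and then decomposing into paths, a node-arc flow can be turned in $O(|V||A|)$ time into an acyclic flow on $s$–$t$ paths. This keeps the value, increases no arc flow, and preserves integrality [1], [10].

For $S\subseteq A$, let $\Delta(S)$ be the amount by which the max-flow value drops when $S$ is removed. Thus $0\le\Delta(S)\le F^*$, $\Delta(\emptyset)=0$ and $\Delta(D_0)=F^*$. The largest drop per arc is

$$\lambda^*=\max_{\emptyset\ne S\subseteq A}\frac{\Delta(S)}{|S|}.$$

**Lemma 1** *Every chain flow $x$ satisfies $\omega(x)\le F^*-\lambda^*$.*

**Proof.** Let $S\neq\emptyset$. The chains meeting $S$ carry at most $|S|\,\mu(x)$ in total, and the remaining chains form a flow in $G-S$. Hence

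$$\Delta(S)\;\le\;F^*-v(x)+|S|\,\mu(x)\;\le\;|S|\,\bigl(F^*-\omega(x)\bigr),$$

where the second inequality uses $F^*-v(x)\ge0$ and $|S|\ge1$. Divide by $|S|$ and maximize over $S$. ■

It remains to find a flow of value $F^*$ with at most $\lambda^*$ on each arc. For $\lambda\ge0$, let $G(\lambda)$ be the network with capacities $\min\{c_e,\lambda\}$, and let $F(\lambda)\le F^*$ be its max-flow value.

**Lemma 2** *For every $\lambda\ge0$,*
$$F^*-F(\lambda)=\max_{S\subseteq A}\,\bigl(\Delta(S)-\lambda|S|\bigr).$$

**Proof.** The capacity of a cut $D$ in $G(\lambda)$ is $\min_{S\subseteq A}\bigl(c(D\setminus S)+\lambda|S|\bigr)$, the minimum being attained by $S=\{e\in D:c_e>\lambda\}$. Minimize over $D$ and exchange the two minima. Since $\min_D c(D\setminus S)=F^*-\Delta(S)$, we get $F(\lambda)=\min_S\bigl(F^*-\Delta(S)+\lambda|S|\bigr)$. ■

The following algorithm finds $\lambda^*$. Its step $k$ takes care of all sets of $k$ arcs at once.

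**algorithm** *Countdown*;

> compute $F^*$ and set $\lambda:=F^*/K$;
>
> **for** $k:=K-1$ **down to** $1$ **do** $\;\lambda:=\lambda+\bigl(F^*-F(\lambda)\bigr)/k$;
>
> return a max flow of $G(\lambda)$, made acyclic and decomposed into paths.

**Lemma 3** *The loop ends with $\lambda=\lambda^*$, and $F(\lambda^*)=F^*$.*

**Proof.** Call $S$ *covered* if $\Delta(S)\le\lambda|S|$ for the current $\lambda$. The empty set is always covered, and a covered set stays covered because $\lambda$ never decreases. We show that the following holds before step $k$, and also at the end with $k=0$:

$$\lambda\le\lambda^*,\ \text{ and every set of more than $k$ arcs is covered.}\tag{$*$}$$

Initially $\lambda=\Delta(D_0)/|D_0|\le\lambda^*$. Every set of at least $K$ arcs is covered, since $\Delta(S)\le F^*=\lambda K$.

Suppose $(*)$ holds before step $k$. Put $d=F^*-F(\lambda)$ and $\lambda'=\lambda+d/k$. If $|S|=k$, Lemma 2 gives
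$$\Delta(S)\le\lambda k+d=\lambda'k,$$
so $S$ is covered after the step. If $d=0$, then $\lambda'=\lambda\le\lambda^*$. If $d>0$, a set $S$ attaining the maximum in Lemma 2 is not covered before the step. Hence $1\le|S|\le k$, and
$$\lambda'\le\lambda+\frac{d}{|S|}=\frac{\Delta(S)}{|S|}\le\lambda^*.$$
Thus $(*)$ holds with $k-1$ in place of $k$.

At the end every set is covered. This gives $\lambda\ge\lambda^*$, hence $\lambda=\lambda^*$, and Lemma 2 gives $F(\lambda)=F^*$. ■

**Theorem** *The maximum residual value under one arc destruction is $F^*-\lambda^*$. Algorithm Countdown returns an acyclic flow that simultaneously maximizes $v$ and $\omega$. It is strongly polynomial and solves $K+1$ max-flow problems. If $G$ has no parallel arcs, then $K+1\le|V|$ and the running time is $O(|V|\theta)$.*

**Proof.** By Lemma 3, the returned flow has $v=F^*$ and $\mu\le\lambda^*$. So $\omega\ge F^*-\lambda^*$, which is best possible by Lemma 1.

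One max-flow problem is solved before the loop, $K-1$ inside it and one after it. The time is $O(K\theta+|V||A|)$, where $K\le|A|$ always and $K\le|V|-1$ without parallel arcs.

Finally, for rational capacities the numbers have polynomial size. Let $Q$ be a common denominator of the capacities. Since $F(\lambda)$ is a sum of capacities and copies of $\lambda$, every iterate is an integer multiple of $1/(Q\cdot K!)$, and it lies in $[0,F^*]$. ■

In Figure 1 we have $K=4$, and $\lambda$ takes the values $3,\ 13/3,\ 5,\ 5$. The residual value is $12-5=7$.

The absence of parallel arcs is also implicit in the $O(|V|)$ count of [2], which rests on bounding the initial slope by $|V|$. With $2M$ unit arcs from $s$ to $a$ and $M$ arcs of capacity 3 from $a$ to $t$, that slope is $M$, although there are only three nodes.

## 3 Extensions

### 3.1 Integral Flows

Suppose the capacities are integral and each chain must carry an integral amount. Then $\omega$ and $F^*$ are integers, so Lemma 1 gives $\omega\le F^*-\lceil\lambda^*\rceil$. By Lemma 3, the network $G(\lceil\lambda^*\rceil)$ has an integral flow of value $F^*$, and its path decomposition meets this bound. It therefore suffices to round $\lambda$ up before the last line of the algorithm.

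### 3.2 Undirected and Mixed Networks

As in [2], replace each undirected edge by two opposite arcs with the capacity of the edge. A chain flow of the original network becomes a directed one with the same value and no larger worst loss. Conversely, the flow returned by the algorithm is acyclic, so it uses at most one arc of each opposite pair. It is thus feasible in the original network with the same residual value, and is optimal there.

### 3.3 Node Failure

Suppose first that only the arcs of a nonempty set $B\subseteq A$ can fail. Take the maximum defining $\mu$ over $B$, cap only the arcs of $B$, and let $S$ range over subsets of $B$. Lemmas 1 and 2 hold with the same proofs. Start the loop with $\lambda=0$ and $k=|B|$. Then $(*)$ holds trivially at the start, and the induction in Lemma 3 is unchanged. We obtain a flow maximizing both $v$ and $\omega$ from $|B|+2$ max-flow problems.

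Now suppose $|V|\ge3$ and one node other than $s$ and $t$ fails. We may restrict attention to flows on paths, since shortcutting a chain increases no loss. Split each such node $i$ into $i'$, which receives its incoming arcs, and $i''$, which takes its outgoing arcs. Join them by an arc $(i',i'')$ of capacity $F^*$, and let $B$ be the set of these $|V|-2$ new arcs. Path flows in the two networks correspond, with equal values and losses. The node problem is thus solved by $|V|$ max-flow computations.

## 4 Most Vital Arc

A most vital arc is an arc $e$ that maximizes $\Delta(\{e\})$. By definition, this maximum is at most $\lambda^*$. The authors of [2] observed that their algorithm sometimes reveals such an arc, and the same is true here.

**Lemma 4** *Suppose $K\ge2$ and step $k=1$ of Countdown strictly increases $\lambda$. Let $D$ be a min-cut of $G(\lambda)$ just before that step. Then exactly one arc of $D$ has capacity greater than $\lambda$ in $G$, and it is a most vital arc.*

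**Proof.** Let $S=\{e\in D:c_e>\lambda\}$ and $d=F^*-F(\lambda)>0$. We have
$$F^*-\Delta(S)+\lambda|S|\le c(D\setminus S)+\lambda|S|=F(\lambda),$$
so $\Delta(S)\ge\lambda|S|+d$. Thus $S$ is not covered, and $(*)$ forces $|S|=1$. By Lemma 3, $\Delta(S)\ge\lambda+d=\lambda^*$, and no single arc does better. ■
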